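# Adversarially Robust Imitation Learning by Pigeonhole

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adversarially Robust Imitation Learning (ARIL) alternates between attacking a policy and retraining it on all data collected so far. Wang et al. bound the limiting worst-case loss of its best iterate by $\epsilon_{rl}+\epsilon_e$, taking as given that the retraining step has no regret. We replace the regret analysis by one observation: a learner that fits its old data never returns close to a policy that has been defeated. For totally bounded policy classes, this gives the same bound in two sentences, without convexity or averaging, and it holds for the last iterate. Short direct arguments cover arbitrary no-regret learners and strongly convex follow-the-leader, so the original theorem is recovered in full. The proofs use no external result.

**Keywords:** Imitation Learning, Adversarial Robustness, Cutting-Set Methods

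## 1 Introduction

A policy trained by imitation can fail under small perturbations of its input. ARIL [1] addresses this by searching for a damaging attack, asking the expert to label the resulting states, and retraining. Its main guarantee, Theorem 4.1 of [1], bounds the limiting worst-case loss by $\epsilon_{rl}+\epsilon_e$. Here $\epsilon_{rl}$ is the attacker's optimization error and $\epsilon_e$ is the expert's own error under attack.

The proof in [1] starts from the premise that the learner has no regret. For the update actually proposed, follow-the-leader (FTL), most of the work lies in that premise. Its standard justification assumes strongly convex losses and combines a telescoping lemma, a perturbation bound for minimizers and a harmonic sum [2, 3].

Regret can be avoided. Suppose an iterate $\pi_i$ is close to a later iterate $\pi_j$. The later one was trained on the data from the attack on $\pi_i$, so it does well on that data. Hence $\pi_i$ does well on it too. That attack was nearly the worst possible for $\pi_i$, so $\pi_i$ is robust. The pigeonhole principle supplies the close pair.

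This paper contributes three things. (1) We prove the guarantee by this argument, for FTL when the expert is exactly robust and for a worst-batch learner when $\epsilon_e$ is arbitrary. (2) We recover the full statement of [1], for every no-regret learner, and treat strongly convex FTL without quoting a regret bound. These two cases shorten known arguments and contain no new idea. (3) We show that some condition on the learner is necessary, and that the pigeonhole argument applies to instances on which every learner has linear regret.

## 2 Related Work

**Imitation Learning and Regret.** Ross et al. [2] introduced DAgger and the reduction to online learning that [1] adapts. Cheng and Boots [3, Theorem 1] give a complete analysis of FTL in this reduction for strongly convex Lipschitz losses. Together with [1], this is the simplest earlier complete argument for ARIL that we know. Lavington et al. [4] prove constant regret for realizable DAgger without convexity in the parameters, in a setting with no attacker. Li and Zhang [5] show that proper learners can be forced into linear regret in online imitation. Our first example is in the same spirit.

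**Elimination and Cutting Sets.** The idea behind our main argument is classical. A consistent learner never reuses a hypothesis that has erred, which bounds its mistakes on a finite class [6, Chapter 21]. The compactness version underlies the convergence proofs of Kelley [7], Blankenship and Falk [8], and Mutapcic and Boyd [9], and the worst-batch update below is a cutting-set update of their kind. The eluder dimension of Russo and Van Roy [10] measures the length of related elimination sequences. Our contribution is to apply this argument to ARIL. The dependence of the state distribution on the policy causes no difficulty, because the two policies being compared are evaluated on the same stored batch.

## 3 Preliminaries

We consider a finite-horizon MDP with states $\mathcal S$ and actions $\mathcal A$, a policy class $\Pi$, a class $\mathcal F$ of possibly random attacks, an expert $\pi^e$, and an action loss $\ell\ge0$ with $\ell(a,a)=0$. All expected losses are assumed finite.

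### 3.1 Sensory and Physical Attacks

At state $s$, an attack $f$ shows the agent $x\sim f(s)$. The next state is generated from $s$ under a sensory attack and from $x$ under a physical attack. In either case, let $d_{\pi\circ f}$ be the average state distribution, and define

$$\mathcal L(\pi,f)=\mathbb E_{s\sim d_{\pi\circ f},\;x\sim f(s),\;a\sim\pi(x)}\,\ell(a,\pi^e(s)),\qquad V(\pi)=\sup_{f\in\mathcal F}\mathcal L(\pi,f).$$

Nothing below depends on the type of attack.

### 3.2 Robustness of the Expert

Let $\epsilon_e$ be an upper bound on the expert's expected error $\mathbb E\,\ell(\pi^e(x),\pi^e(s))$ under the attacks and state distributions that occur in training. Any bound that is uniform over states and attacks qualifies. Exact robustness, Eq. (3) of [1], gives $\epsilon_e=0$. Realizability means that $\pi^e\in\Pi$.

## 4 The ARIL Guarantee

Round $t=0,1,\dots$ has a policy $\pi_t\in\Pi$ and an attack $f_t\in\mathcal F$. The loss of a policy $\pi$ on the batch from this round is

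$$\ell_t(\pi)=\mathbb E_{s\sim d_{\pi_t\circ f_t},\;x\sim f_t(s),\;a\sim\pi(x)}\,\ell(a,\pi^e(s)).$$

As in the proof of [1], we work with these expectations rather than sample estimates. By Section 3.2,

$$\pi^e\in\Pi\quad\text{and}\quad\ell_t(\pi^e)\le\epsilon_e\ \text{ for all }t.\tag{1}$$

### 4.1 Updating the Policy

ARIL takes its learner as an input. We say that the learner *fits its data* if

$$\ell_i(\pi_j)\le\epsilon_e\quad\text{for all }i<j.\tag{2}$$

This is a condition on training error only. It holds for each of the following updates.

- **FTL with an exactly robust expert.** Here $\pi_j$ minimizes $\sum_{i<j}\ell_i$, as in Eq. (14) of [1]. By (1) the minimum is zero, so every summand is zero.
- **The worst-batch update, for any $\epsilon_e$.** Here $\pi_j$ minimizes $\max_{i<j}\ell_i$. By (1) the minimum is at most $\epsilon_e$.

### 4.2 Updating the Attack

The attack $f_t$ maximizes $\mathcal L(\pi_t,\cdot)$ to within $\epsilon_{rl}$, which is assumption (19) of [1]. Since $\mathcal L(\pi_t,f_t)=\ell_t(\pi_t)$, this reads

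$$V(\pi_t)\le\ell_t(\pi_t)+\epsilon_{rl}.\tag{3}$$

### 4.3 Algorithm

**Algorithm 1 (ARIL [1]).** Choose $\pi_0\in\Pi$. For $t=0,\dots,T$:

1. Find an attack $f_t$ satisfying (3).
2. Run $\pi_t\circ f_t$, query the expert, and store the batch.
3. Obtain $\pi_{t+1}$ from the learner.

Return $\pi_{i^\star}$, where $i^\star$ minimizes $\ell_t(\pi_t)$ over $0\le t\le T$.

### 4.4 Analysis

Call $\Pi$ *totally bounded* if, for every $\delta>0$, it can be partitioned into a finite number $N(\delta)$ of cells, on each of which every $\ell_t$ varies by at most $\delta$. Finite classes have this property, as does every class over finite $\mathcal S$ and $\mathcal A$. By uniform continuity, so does a network with bounded weights and continuous activations, when $\mathcal S$ and $\mathcal A$ are compact and $\ell$ is continuous.

**Theorem 4.1.** *Assume (1), (3), and any one of the following.*

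- *(a) The learner fits its data, and $\Pi$ is totally bounded.*
- *(b) The learner has no regret: $R_T:=\sum_{t=0}^T\ell_t(\pi_t)-\inf_{\pi\in\Pi}\sum_{t=0}^T\ell_t(\pi)\le o(T)$.*
- *(c) The learner is FTL, $\Pi$ is parametrized by a convex subset of a normed space, and all $\ell_t$ are $G$-Lipschitz and $\alpha$-strongly convex in the parameter, for fixed $G$ and $\alpha>0$.*

*Then the output of Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\ \sup_{f\in\mathcal F}\mathcal L(\pi_{i^\star},f)\le\epsilon_{rl}+\epsilon_e.$$

*In case (a), for each $\delta>0$, all but at most $N(\delta)$ rounds satisfy $V(\pi_t)\le\epsilon_{rl}+\epsilon_e+\delta$. Hence the limiting bound also holds for the last iterate.*

The proof is in Appendix A. Case (b) is Theorem 4.1 of [1], with the premise of its proof stated explicitly and no hypothesis added. Case (c) is the standard setting in which that premise is justified for FTL. We prove it directly so that no work is left to a citation.

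Case (a) is the simplification. Of the earlier argument it keeps only the comparison with the expert in Section 4.1. The telescoping lemma, the perturbation bound, the harmonic sum and the passage from the average iterate to the best one all disappear.

Under exact robustness, (a) also contains every finite-dimensional instance of (c). Indeed, applying the two conditions in (c) at the midpoint of two parameters at distance $r$ gives $\alpha r^2/8\le Gr/2$. So the parameter set is bounded, and the Lipschitz condition makes $\Pi$ totally bounded.

Case (a) has two limits. It does not contain (b), since a no-regret learner need not fit its data. Also, $N(\delta)$ can be exponential in the dimension, although this does not affect the asymptotic statement of [1].

## 5 Examples

These examples explain the hypotheses and are not used in the proof. Both have horizon one, start state $s_0$, actions $\{0,1\}$, zero-one loss and $\epsilon_{rl}=0$. The attacks leave every state other than $s_0$ unchanged.

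### 5.1 An Approximately Robust Expert

Fix $k\ge3$ and add states $z,x_1,\dots,x_k$. The expert plays $1$ only at $z$, and the policy $p_j$ plays $1$ only at $x_j$. Let $\Pi=\{\pi^e,p_1,\dots,p_k\}$ and $\mathcal F=\{g_1,\dots,g_k\}$, where $g_j$ sends $s_0$ to $z$ with probability $1/k$ and to $x_j$ otherwise. Then

$$\mathcal L(\pi^e,g_j)=\tfrac1k=\epsilon_e,\qquad \mathcal L(p_i,g_j)=\left(1-\tfrac1k\right)\mathbf 1[i=j].$$

On any finite nonempty sequence of attacks, the least attacked $p_i$ has average loss at most $1/k-1/k^2$, which is less than the expert's. This has two consequences.

- FTL started at $p_1$ never selects the expert, however ties are broken. Every iterate has $V=1-1/k>\epsilon_{rl}+\epsilon_e$. So the theorem of [1] is false for FTL if its no-regret premise is simply deleted, even for finite $\Pi$.
- Every learner loses at least $1/k$ per round, so $R_T\ge(T+1)/k^2$. No learner satisfies (b).

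Case (a) nevertheless applies to the worst-batch update, which selects the expert in all but at most $k$ rounds.

### 5.2 An Infinite Policy Class

Now take $x_j,p_j,g_j$ for all integers $j\ge0$, and let $g_j$ send $s_0$ to $x_j$ with certainty. The expert is exactly robust. The sequence $\pi_t=p_t$, $f_t=g_t$ is a valid run of FTL and fits its data, yet $V(\pi_t)=1$ for all $t$. So total boundedness cannot be deleted from (a).

## 6 Conclusion

For a learner that fits its data over a totally bounded class, the ARIL guarantee follows from the pigeonhole principle and holds for the last iterate. For a learner assumed to have no regret, it follows from a single comparison with the expert. The examples show that realizability, expert robustness and a near-optimal attacker are not sufficient by themselves.

## References

[1] J. Wang, Z. Zhuang, Y. Wang, and H. Zhao. Adversarially robust imitation learning. In *CoRL*, 2021.

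[2] S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

[3] C.-A. Cheng and B. Boots. Convergence of value aggregation for imitation learning. In *AISTATS*, 2018. arXiv:1801.07292.

[4] J. W. Lavington, S. Vaswani, and M. Schmidt. Improved policy optimization for online imitation learning. In *CoLLAs*, 2022. arXiv:2208.00088.

[5] Y. Li and C. Zhang. On efficient online imitation learning via classification. In *NeurIPS*, 2022. arXiv:2209.12868.

[6] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[7] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8(4):703–712, 1960.

[8] J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19(2):261–281, 1976.

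[9] A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24(3):381–406, 2009.

[10] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

## A Proof of Theorem 4.1

*Proof.* Fix $\delta>0$ and call round $t$ *bad* if $\ell_t(\pi_t)>\epsilon_e+\delta$. It suffices to find one round $t$ that is not bad. For then (3) and the choice of $i^\star$ give $V(\pi_{i^\star})\le\epsilon_{rl}+\epsilon_e+\delta$ for all $T\ge t$.

**(a)** If $\pi_i$ shares a cell with a later iterate $\pi_j$, then by (2),

$$\ell_i(\pi_i)\le\ell_i(\pi_j)+\delta\le\epsilon_e+\delta.$$

So every bad round is the last visit to its cell, and there are at most $N(\delta)$ bad rounds, which with (3) also proves the final assertion.

**(b)** If every round were bad, then by (1) the learner would trail $\pi^e$ by more than $\delta$ in each round, giving $R_T>(T+1)\delta$ for all $T$, a contradiction.

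**(c)** This is the usual stability computation [3], shortened because no rate is needed. Identify policies with their parameters. For $t\ge1$, put $S_t=\sum_{i<t}\ell_i$, $M_t=S_t(\pi_t)=\min_\Pi S_t$ and $r=\|\pi_{t+1}-\pi_t\|$. Strong convexity gives

$$M_t\le S_t\!\left(\tfrac{\pi_t+\pi_{t+1}}2\right)\le\tfrac12\big(M_t+S_t(\pi_{t+1})\big)-\tfrac{\alpha t r^2}{8},$$

so $S_t(\pi_{t+1})\ge M_t+\alpha tr^2/4$. Adding $\ell_t(\pi_{t+1})\ge\ell_t(\pi_t)-Gr$ and minimizing over $r$, we get

$$M_{t+1}\ge M_t+\ell_t(\pi_t)-\frac{G^2}{\alpha t}.$$

If every round were bad, $M_t$ would eventually grow by at least $\epsilon_e+\delta/2$ per round. This contradicts $M_t\le S_t(\pi^e)\le t\epsilon_e$. ∎

### A.1 The Agnostic Setting

The appendix of [1] also allows $\pi^e\notin\Pi$. Suppose that $\ell\le1$ and that some $\pi^\circ\in\Pi$ disagrees with the expert with probability at most $\epsilon_a$ at each state. Taking expectations in

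$$\ell(a,\pi^e(s))\le\ell(\pi^e(x),\pi^e(s))+\mathbf 1[a\ne\pi^e(x)]$$

gives $\ell_t(\pi^\circ)\le\epsilon_e+\epsilon_a$ for all $t$. Replace $\pi^e$ by $\pi^\circ$ and $\epsilon_e$ by $\epsilon_e+\epsilon_a$ in (1), (2) and the proof above. The worst-batch update still satisfies (2), and all three cases yield the bound $\epsilon_{rl}+\epsilon_e+\epsilon_a$ of [1].
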